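# Random-Phase Splicing: Optimal Horizon-Free Policies for Forward-Backward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite Markov decision process (MDP) can be controlled without knowing when it stops, since one policy is asymptotically optimal for all long horizons. A forward-backward MDP (FB-MDP) has a second state that starts at the horizon and evolves towards the past, so moving the horizon can change every reward. This work determines what a single policy can guarantee in that setting. For every finite FB-MDP, the Pareto front guaranteed on all long horizons equals the limiting front for a random horizon $T$ with probabilities proportional to $1/T$. Residue classes of $T$ are treated separately when the forward dynamics is periodic. For nonnegative rewards, we then compare this front with that of a controller who knows the horizon up to a large additive constant. The loss is at most a factor $\kappa\approx4.9108$ if the forward dynamics is communicating, and at most $1+\kappa$ if the two dynamics interact only through the actions. Both constants are optimal, already with three backward states. In the extremal example for $\kappa$, deterministic policies and finite-memory policies guarantee nothing.

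## 1 Introduction

Long-run control rests on the fact that the horizon eventually stops mattering. In a finite MDP, a stationary policy asymptotically matches the best $T$-step average reward (Blackwell, 1962). A controller can therefore be designed once and run for as long as it is needed.

Amidzadeh & Di Francesco (2025) introduced FB-MDPs, in which one action sequence drives two states. The forward state starts at time $1$. The backward state starts from a prescribed value at time $T$ and reads the actions in reverse order. Their policies see only the forward state, while their objective is anchored at $T$. This raises a question: *how well can an FB-MDP be controlled by a policy that does not know the horizon?* The classical answer does not carry over, because one more step restarts the backward state and may revalue the entire past.

We answer the question for finite models and undiscounted average rewards. The contributions are the following.

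- We characterize the horizon-free Pareto front of every finite FB-MDP through **logarithmic means** over the horizon. No mixing assumption is made on either dynamics (Section 3).
- We construct policies by **random-phase splicing**. They attain this front to any accuracy. They also recover a fraction $1/\kappa$ or $1/(1+\kappa)$ of what a forecast of the horizon would give, in all objectives at once and for any number of states (Section 4).
- We solve two small models exactly. They show that both fractions are optimal, that randomization and unbounded memory are necessary, and that neither Cesàro nor Abel means can replace logarithmic means (Section 5).

**Notation:** Reward vectors are bold, $\mathbf 1$ is the all-ones vector, and inequalities and lower limits are componentwise. Time intervals contain integers only. We write $I<I'$ if $I$ ends before $I'$ starts. Logarithms are natural, TV is total variation distance, and $\|M\|=\max_y\sum_{y'}|M_{yy'}|$. Finally,
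$$
\kappa:=\min_{\theta>1}\frac{2\log\theta}{(1-1/\theta)^2}\approx4.9108, \tag{1}
$$
with the minimum attained at $\theta_*\approx3.513$.

## 2 Background

We first describe two settings with an unknown terminal time and then review earlier results.

### 2.1 Motivating Examples

**Model retraining at an edge server.** A server can train a model, freeze it, or serve it. A new training run overwrites the old model. A request arrives at an unknown time, and the payoff is the amount of training behind the model then available. Whether a training step is useful depends on all later actions, so its usefulness is a backward state. Section 5.1 solves this problem.

**Claims valued from maturity.** The value of a financial position is often propagated backwards from a terminal condition. If the closing date is set externally, the same trading rule must be assessed under many terminal dates. Each date produces its own backward process.

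### 2.2 Related Work

**Forward-Backward MDPs.** Amidzadeh & Di Francesco (2025) fix the horizon and analyze the convergence of an actor-critic method to locally Pareto-optimal parameters. Rewards that depend on the future also occur in long-run frequencies of temporal properties (Baier et al., 2019; Piribauer & Baier, 2020). Those properties are evaluated on one infinite run. Here the rewards are evaluated anew for each stopping time.

**Uniform Value and Tauberian Theorems.** A problem has a uniform value if nothing is asymptotically lost by not knowing the horizon. This holds for finite stochastic games (Mertens & Neyman, 1981) and finite partially observable MDPs (Rosenberg et al., 2002). For the latter, deterministic finite-memory policies are approximately optimal (Chatterjee et al., 2022). The uniform value can fail to exist on infinite state spaces (Monderer & Sorin, 1993). Lehrer & Sorin (1992) and Renault (2014) give conditions under which different ways of averaging over time lead to the same limit. We show that, for finite FB-MDPs, the uniform value can fail to exist and the averaging method matters. We then identify the correct method and the worst possible loss. Our shortening of long stretches of play adapts a precompactness idea of Renault (2011) and Quincampoix & Renault (2011).

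**Unknown Deadlines.** Geometric schedules with a random phase, and the log-uniform priors that certify them, go back to linear search (Beck & Newman, 1970). Related schedules give the factor $4$ for contract algorithms (Russell & Zilberstein, 1991) and the factor $e$ for randomized online bidding (Chrobak et al., 2008). See Guo et al. (2026) for recent average-case results. Our extremal example is a variant of contract scheduling in which the previous result is lost during a new run. The constant (1) appears as a guarantee for streaming matching in Epstein et al. (2011). Some problems, such as resource allocation under horizon uncertainty, admit no constant guarantee (Balseiro et al., 2023).

Search and scheduling problems have a scaling symmetry built into their definitions. An FB-MDP does not, since changing one action can alter all earlier backward states. Our main technical step is to show that its policies can nevertheless be rescaled.

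## 3 FB-MDPs with an Unknown Horizon

This section defines the model and two notions of achievable reward. It ends with the characterization of the horizon-free front.

### 3.1 Finite Forward-Backward Processes

A finite FB-MDP has finite state sets $\mathcal S$ and $\mathcal Y$, finite nonempty action sets $\mathcal A(s)$, and a reward $\mathbf r(s,y,a)\in\mathbb R_+^k$. For horizon $T$, the dynamics are
$$
s_1=\bar s,\quad s_{t+1}\sim P_f(\cdot\mid s_t,a_t),\qquad y_T=\bar y,\quad y_{t-1}\sim P_b(\cdot\mid y_t,s_t,a_t).
$$
The backward trajectory is drawn after the forward one. A policy $\pi$ assigns a distribution on $\mathcal A(s_t)$ to every forward history $(s_1,a_1,\dots,s_t)$. We freely use private randomization, since conditioning on the history turns any such rule into a policy with the same law of play. In the general proofs, rewards are scaled so that $\mathbf r\le\mathbf 1$.

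Let $B_t$ be the stochastic matrix with entries $(B_t)_{yy'}=P_b(y'\mid y,s_t,a_t)$. For $t\le T$, put
$$
\mathbf g(t,T)=\sum_y(B_TB_{T-1}\cdots B_{t+1})_{\bar yy}\,\mathbf r(s_t,y,a_t),\qquad \boldsymbol\rho^\pi(t,T)=\mathbb E^\pi\,\mathbf g(t,T).
$$
The variable $\mathbf g(t,T)$ depends only on steps $t,\dots,T$ of the forward play. The expected average reward is
$$
\mathbf J_T(\pi)=\frac1T\sum_{t=1}^T\boldsymbol\rho^\pi(t,T).
$$

We call the model **action-coupled** if $\mathcal A(s)$ and $P_b$ do not depend on $s$, and $\mathbf r=\mathbf r^f(s,a)+\mathbf r^b(y,a)$ with both terms nonnegative. This covers the finite, undiscounted case of the model of Amidzadeh & Di Francesco (2025) with nonnegative rewards. There, the two terms occupy different coordinates.

An *end component* is a nonempty set of forward state-action pairs whose transitions stay among its states and form a strongly connected graph (de Alfaro, 1997). Maximal end components have disjoint state sets. The forward dynamics is **communicating** if all pairs form one end component. Throughout, $d$ is a fixed positive integer divisible by the period of every maximal end component, and congruences are modulo $d$. If these components are aperiodic, one may take $d=1$.

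We use two classical facts about finite MDPs with scalar rewards (Blackwell, 1962; Puterman, 1994).

- **(F1)** For each discount factor below one, some stationary deterministic policy is optimal.
- **(F2)** The optimal $T$-step average reward converges, and its limit is the limiting average reward of some stationary deterministic policy.

### 3.2 Achievable Regions

**Definition 3.1.** The *horizon-free region* $\mathcal W$ consists of the vectors $\mathbf v\in\mathbb R^k_+$ with the following property. For every $\varepsilon>0$, some policy satisfies $\mathbf J_T(\pi)\ge\mathbf v-\varepsilon\mathbf 1$ for all sufficiently large $T$.

**Definition 3.2.** The *forecast region* $\mathcal U$ consists of the vectors $\mathbf v\in\mathbb R^k_+$ with the following property. For every $\varepsilon>0$ and $m\ge1$, there are infinitely many $n$ for which some policy satisfies $\mathbf J_T(\pi)\ge\mathbf v-\varepsilon\mathbf 1$ for all $T\in[n,n+m]$.

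The maximal points of these regions are their Pareto fronts. For $k=1$, we denote their largest elements by $W$ and $U$. Clearly $\mathcal W\subseteq\mathcal U$. The forecast is a strong benchmark, because its error $m$ stays fixed while the horizon grows. Remark 5.4 shows that no constant bound holds against exact knowledge of the horizon.

### 3.3 Characterizing the Horizon-Free Front

For a residue $c$, define the logarithmic mean
$$
\boldsymbol\Lambda_N^c(\pi)=\frac d{\log N}\sum_{T\le N,\ T\equiv c}\frac{\mathbf J_T(\pi)}T .
$$

> **Theorem 3.3.** For every finite FB-MDP and every $\mathbf v\in\mathbb R_+^k$, the following are equivalent.
>
> (i) $\mathbf v\in\mathcal W$.
>
> (ii) For every $\varepsilon>0$, there are infinitely many $N$ for which some policy $\pi_N$ satisfies $\boldsymbol\Lambda^c_N(\pi_N)\ge\mathbf v-\varepsilon\mathbf 1$ for all $c$.
>
> For scalar rewards, $W=\lim_N\max_\pi\min_c\Lambda_N^c(\pi)$. In particular, when $d=1$,
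> $$
> \sup_\pi\ \liminf_{T\to\infty}J_T(\pi)=\lim_{N\to\infty}\ \max_\pi\ \frac1{\log N}\sum_{T=1}^N\frac{J_T(\pi)}T .
> $$

The proof is in Appendix C and uses the construction of Section 4.

**Remark 3.4 (Least favourable horizon).** The policies in (ii) may change with $N$ and need only be good on average. The theorem turns them into one policy that is good at *every* large horizon. The logarithmic prior is thus asymptotically least favourable, whatever the backward kernel. The modulus $d$ depends only on the forward graph.

## 4 Random-Phase Splicing

We now construct horizon-free policies in three steps. We (i) sample windows from a policy designed for a much longer run, (ii) join these windows by short bridges, and (iii) repeat the process on geometrically growing epochs with a random phase.

### 4.1 The Splicing Algorithm

The first lemma says that the play between two windows can be replaced by a bridge of bounded length.

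> **Lemma 4.1.** For every $\eta>0$ there is an integer $L=L(\eta)$ with the following property. Let $\pi$ be a policy and let $F_1<\dots<F_K$ be nonempty time intervals. There are a policy $\sigma$ and multiples $\Delta_1,\dots,\Delta_K$ of $d$ such that:
>
> (a) the intervals $F_j'=F_j-\Delta_j$ consist of positive times and satisfy $F'_1<\dots<F'_K$, with at most $L$ steps before $F'_1$ and between consecutive intervals;
>
> (b) for $i<j$, $t\in F_i$ and $T\in F_j$,
> $$\|\boldsymbol\rho^\sigma(t-\Delta_i,T-\Delta_j)-\boldsymbol\rho^\pi(t,T)\|_\infty\le2K\eta .$$

Appendix A contains the proof. Next, we record what a policy earns in one window when it is stopped in a later one. For $I<I'$, let $\bar{\boldsymbol\rho}^\pi_c(I,I')$ be the average of $\boldsymbol\rho^\pi(t,T)$ over $t\in I$ and $T\in I'$ with $T\equiv c$.

**Definition 4.2.** Let $\phi=(\boldsymbol\phi^c_{ij})$ be an array of vectors in $\mathbb R^k_+$, indexed by $1\le i<j\le K$ and residues $c$. It is a *profile* if the following holds for all $m\ge d$ and $\varepsilon>0$. There is a finitely supported random tuple $(\pi,I_1<\dots<I_K)$ of a policy and time intervals of length at least $m$, such that
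$$
\mathbb E\,\bar{\boldsymbol\rho}^\pi_c(I_i,I_j)\ge\boldsymbol\phi^c_{ij}-\varepsilon\mathbf 1\qquad\text{for all }i<j\text{ and all }c .
$$

For large integers $\tau$, choose $\eta(\tau)\to0$ so slowly that $L(\eta(\tau))\le\tau^{1/4}$.

---

**Algorithm 1: Random-phase splicing** (communicating forward dynamics)

**Input:** a profile $\phi$ and a grid $1=u_0<u_1<\dots<u_K=R$.

Draw $\xi$ uniformly from $[0,1)$ and set $\tau_q=\lfloor R^{q+\xi}\rfloor$. Play arbitrarily up to time $\tau_{q_0}$, for a large constant $q_0$. In each later epoch $(\tau_q,\tau_{q+1}]$, put $\tau=\tau_q$ and $D=\lceil\sqrt\tau\rceil$, and proceed as follows with fresh randomness.

1. **Sampling.** Draw $(\pi,I_1,\dots,I_K)$ from Definition 4.2 with $m=\tau^2$ and $\varepsilon=1/\tau$. Independently for each $j$, draw a uniformly placed subinterval $F_j\subseteq I_j$ of length $w_j=\lfloor(u_j-u_{j-1})\tau\rfloor$.
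2. **Splicing.** Obtain $\sigma$ from Lemma 4.1 with $\eta=\eta(\tau)$.
3. **Restart.** Let $t_0$ be the first time with $t_0\ge\tau+D$ and $t_0\equiv1$. Draw $G$ uniformly from $\{0,d,\dots,(D-1)d\}$. Play uniformly random actions until the first time $\Theta\ge t_0+G$ with $\Theta\equiv1$ and $s_\Theta=\bar s$. Then run $\sigma$ as if the process had just begun. Stop when the epoch ends.

---

### 4.2 Performance Analysis

For a given grid, define the linear functional
$$
\boldsymbol\Phi^c(\phi)=\frac1{\log R}\sum_{i<j}(u_i-u_{i-1})\Big(\frac1{u_{j-1}}-\frac1{u_j}\Big)\boldsymbol\phi^c_{ij}. \tag{2}
$$

> **Theorem 4.3.** If the forward dynamics is communicating, the policy $\pi^\star$ of Algorithm 1 satisfies
> $$\liminf_{T\to\infty,\ T\equiv c}\mathbf J_T(\pi^\star)\ge\boldsymbol\Phi^c(\phi)\qquad\text{for every }c.$$

*Proof (sketch).* The random phase makes the relative position $z\approx T/\tau$ of the horizon log-uniform between $1$ and $R$. If it falls in window $j$, each earlier window $i$ contributes about $(u_i-u_{i-1})\boldsymbol\phi^c_{ij}/z$. Integration over $z$ gives (2). The bridge lengths are correlated with the sampled windows, and the delay $G$ removes the effect of this correlation. The full proof is in Appendix B.

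### 4.3 The Price of an Unknown Horizon

> **Theorem 4.4.** Consider a finite FB-MDP with nonnegative rewards.
>
> (a) If the forward dynamics is communicating, then $\kappa^{-1}\mathcal U\subseteq\mathcal W$.
>
> (b) If the model is action-coupled, then $(1+\kappa)^{-1}\mathcal U\subseteq\mathcal W$.
>
> Neither constant can be improved, even for deterministic action-coupled models with a scalar reward, three actions and three backward states.

*Proof.* Sharpness is shown in Propositions 5.1 and 5.2. Let $\mathbf v\in\mathcal U$.

(a) Given $m\ge d$ and $\varepsilon\in(0,1)$, take $n\ge m/\varepsilon$ and $\pi$ as in Definition 3.2. Put $I_1=[1,n]$ and $I_2=(n,n+m]$. For every $T\in I_2$,
$$
\frac1n\sum_{t\in I_1}\boldsymbol\rho^\pi(t,T)\ge\frac{T\,\mathbf J_T(\pi)-m\mathbf 1}n\ge\mathbf v-2\varepsilon\mathbf 1 .
$$
Hence $\boldsymbol\phi^c_{12}=\mathbf v$ is a profile with $K=2$. On the grid $(1,\theta_*,\theta_*^2)$, formula (2) gives
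$$
\boldsymbol\Phi^c(\phi)=\frac{(1-1/\theta_*)^2}{2\log\theta_*}\,\mathbf v=\frac{\mathbf v}\kappa .
$$
Theorem 4.3 now yields a policy with $\liminf_T\mathbf J_T\ge\mathbf v/\kappa$.

(b) Write $\mathbf J_T=\mathbf J_T^f+\mathbf J_T^b$. For each $m$, take $n_m\ge m^2$ and $\pi_m$ as in Definition 3.2 with $\varepsilon=1/m$. On $[n_m,n_m+m]$, each coordinate of $\mathbf J^f_T(\pi_m)$ is within $1/m$ of its value at $n_m$. Pass to a subsequence on which $\mathbf J^f_{n_m}(\pi_m)\to\mathbf v^f$. Then $\mathbf v^b=(\mathbf v-\mathbf v^f)^+$ lies in the forecast region for the reward $\mathbf r^b$.

This reward depends only on the law of the action sequence, and a controller can simulate the forward state privately. So $\mathbf v^b$ also lies in the forecast region of the model with a single forward state. The proof of (a) gives a policy $\pi^b$ that ignores the forward state and satisfies $\liminf_T\mathbf J^b_T\ge\mathbf v^b/\kappa$.

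Let $\mathcal G$ be the finite set of limiting forward averages of stationary deterministic policies. By (F2), $\boldsymbol\lambda\cdot\mathbf v^f\le\max_{\mathbf x\in\mathcal G}\boldsymbol\lambda\cdot\mathbf x$ for every $\boldsymbol\lambda\ge\mathbf 0$. By separation, $\mathbf v^f$ is dominated by a convex combination of $\mathcal G$. The corresponding mixture $\pi^f$ satisfies $\lim_T\mathbf J^f_T\ge\mathbf v^f$.

Follow $\pi^f$ with probability $1/(1+\kappa)$ and $\pi^b$ otherwise. As rewards are nonnegative,
$$
\liminf_T\mathbf J_T\ge\frac{\mathbf v^f+\mathbf v^b}{1+\kappa}\ge\frac{\mathbf v}{1+\kappa}.\qquad\blacksquare
$$

## 5 Evaluation

We evaluate the bounds on two models that can be solved exactly, and then examine the role of each hypothesis.

### 5.1 Use Case: Model Retraining

#### 5.1.1 System Model

There is one forward state, and the actions are $\mathsf{train}$, $\mathsf{freeze}$ and $\mathsf{serve}$. The backward states are $\bar y=\mathsf{live}$, $\mathsf{used}$ and $\mathsf{lost}$. The table gives $y_{t-1}$ as a function of $y_t$ and $a_t$.

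| $y_t$ | $\mathsf{train}$ | $\mathsf{freeze}$ | $\mathsf{serve}$ |
|---|---|---|---|
| $\mathsf{live}$ | $\mathsf{lost}$ | $\mathsf{used}$ | $\mathsf{live}$ |
| $\mathsf{used}$ | $\mathsf{used}$ | $\mathsf{lost}$ | $\mathsf{lost}$ |
| $\mathsf{lost}$ | $\mathsf{lost}$ | $\mathsf{lost}$ | $\mathsf{lost}$ |

The reward is $1$ at $(\mathsf{used},\mathsf{train})$ and $0$ elsewhere. Let $X_T$ be the total reward at horizon $T$. If $a_1\cdots a_T$ ends in $\mathsf{train}^x\,\mathsf{freeze}\,\mathsf{serve}^z$, with $x$ maximal and $z\ge0$, then $X_T=x$. Otherwise $X_T=0$.

#### 5.1.2 Performance Evaluation

**Proposition 5.1.** In this model:

(a) $\max_\pi J_T(\pi)\to1$, $U=1$ and $W=1/\kappa\approx0.2036$.

(b) Every deterministic policy has $\liminf_TJ_T=0$. Every time-homogeneous finite-state controller, randomized or not, has $J_T\to0$.

(c) If the horizon is uniform on $[1,N]$, or geometric with mean $N$, then the optimal expected value of $J_T$ exceeds $0.27$ for all large $N$.

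*Proof.* (a) The sequence $\mathsf{train}^{n-1}\,\mathsf{freeze}\,\mathsf{serve}^\infty$ gives $J_T=(n-1)/T$ for $T\ge n$. This proves the first two claims. Theorem 4.4(a) then gives $W\ge1/\kappa$.

For the upper bound, fix a word $a_1\cdots a_N$. Its maximal factors of the form $\mathsf{train}^x\,\mathsf{freeze}\,\mathsf{serve}^z$ with $x\ge1$ are disjoint, and $X_T=0$ outside them. Suppose one occupies $(\alpha,\gamma]$, with training on $(\alpha,\beta]$. Its contribution to $\sum_TX_T/T^2$ is
$$
(\beta-\alpha)\sum_{T=\beta+1}^\gamma\frac1{T^2}\le\Big(1-\frac\alpha\beta\Big)\Big(1-\frac\beta\gamma\Big)\le\Big(1-\sqrt{\alpha/\gamma}\Big)^2 .
$$
This is at most $1$ if $\alpha=0$. By (1), it is at most $\kappa^{-1}\log(\gamma/\alpha)$ if $\alpha\ge1$.

Let $\nu$ be the time of the first action other than $\mathsf{train}$, with $\nu=N$ if there is none. Maximality shows that $\alpha\ge1$ implies $\alpha\ge\nu$. Summing over the factors gives
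$$
\sum_{T\le N}\frac{X_T}{T^2}\le1+\kappa^{-1}\log\frac N\nu. \tag{3}
$$
Take expectations and apply Theorem 3.3 to obtain $W\le1/\kappa$.

(b) A deterministic policy produces a single word. If it trains infinitely often, then $X_T=0$ infinitely often. Otherwise $X_T$ is bounded.

Now take a controller with $M$ memory states. Call a memory state *open* if an action other than $\mathsf{train}$ eventually follows it with positive probability. There is $p>0$ such that, from any open state, such an action occurs within $M$ steps with probability at least $p$. Almost surely, a training run that ends visits only open states. A union bound over the start of the run gives $\mathbb P(X_T\ge x)\le T(1-p)^{\lfloor x/M\rfloor}$. Hence $\mathbb EX_T=O(\log T)$.

(c) Train for $\lfloor uN\rfloor$ steps, freeze, and serve forever. For the uniform horizon, $u=1/e$ gives the limit $u\log(1/u)=1/e$. For the geometric horizon, $u=1/2$ gives the limit $\frac12\int_{1/2}^\infty x^{-1}e^{-x}\,dx\approx0.2799$. $\blacksquare$

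Part (b) applies in particular to every fixed policy of the form $\pi(a\mid s)$. Part (c) shows that Theorem 3.3 is false for Cesàro and Abel means.

### 5.2 Use Case: Irreversible Release

#### 5.2.1 System Model

Keep the backward dynamics and reward of Section 5.1. The forward state starts at $\mathsf{private}$ and moves permanently to $\mathsf{released}$ after the first action other than $\mathsf{train}$. Add a forward reward of $1/\kappa$ for each step spent in $\mathsf{private}$. This model is action-coupled, and $d=1$.

#### 5.2.2 Performance Evaluation

**Proposition 5.2.** In this model, $U=1+1/\kappa$ and $W=1/\kappa$. Thus $U/W=1+\kappa$.

*Proof.* The sequences in Proposition 5.1(a) approach the largest possible average reward, $1+1/\kappa$. Training forever gives $W\ge1/\kappa$. For any word of length $N$, the forward reward contributes
$$
\kappa^{-1}\sum_{T\le N}\frac{\min(T,\nu)}{T^2}\le\kappa^{-1}(2+\log\nu)
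$$
to $\sum_{T\le N}J_T/T$. Adding (3) bounds this sum by $\kappa^{-1}\log N+O(1)$. Theorem 3.3 gives $W\le1/\kappa$. $\blacksquare$

### 5.3 Ablation of the Hypotheses

**Remark 5.3 (Some structure is needed in Theorem 4.4).** In Section 5.2, remove the forward reward and pay the backward reward only in $\mathsf{private}$. The model is now neither communicating nor action-coupled. We still have $U=1$. However, the total reward is bounded along each infinite word, so dominated convergence gives $W=0$.

**Remark 5.4 (Exact knowledge has no constant price).** Delete $\mathsf{serve}$ from Section 5.1. We still have $\max_\pi J_T\to1$. Each training step is now rewarded at no more than one horizon, so $\sum_{T\le N}X_T\le N$. It follows that
$$
\min_{T\in[n,n+m]}J_T\le\frac{n+m}{n(m+1)},
$$
and hence $U=W=0$.

**Remark 5.5 (Residues are needed in Theorem 3.3).** Let there be one action, and let the forward state alternate between two values. Let the first backward transition record $s_T$ permanently, and reward only one of the two records. Then $J_T$ tends to $1$ on one parity and to $0$ on the other. So $W=0$, while the unrestricted logarithmic mean tends to $1/2$.

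## 6 Conclusion and Limitations

In a finite FB-MDP, knowledge of the horizon can retain its value however long the process runs. We characterized exactly what can be guaranteed without that knowledge. We also found the optimal constants, $\kappa$ and $1+\kappa$, that relate this guarantee to a forecast.

The construction is existential: it starts from good finite-horizon policies, and we give no effective bound on the bridge length. The guarantees hold in expectation, for horizons chosen independently of the controller's randomness. Infinite state spaces and forward dynamics that depend on the backward state are not covered.

## References

- M. Amidzadeh and M. Di Francesco. FB-MOAC: A reinforcement learning algorithm for forward-backward Markov decision processes. *Transactions on Machine Learning Research*, 2025.
- C. Baier, N. Bertrand, J. Piribauer, and O. Sankur. Long-run satisfaction of path properties. In *LICS*, 2019.
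- S. R. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2023.
- A. Beck and D. J. Newman. Yet more on the linear search problem. *Israel Journal of Mathematics*, 8, 1970.
- D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33, 1962.
- K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47, 2022.
- M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.
- L. Epstein, A. Levin, J. Mestre, and D. Segev. Improved approximation guarantees for weighted matching in the semi-streaming model. *SIAM Journal on Discrete Mathematics*, 25, 2011.
- D. Guo, J. Wu, and S. M. Yiu. Are exponential schedules best on average? arXiv:2605.09781, 2026.
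- E. Lehrer and S. Sorin. A uniform Tauberian theorem in dynamic programming. *Mathematics of Operations Research*, 17, 1992.
- J.-F. Mertens and A. Neyman. Stochastic games. *International Journal of Game Theory*, 10, 1981.
- D. Monderer and S. Sorin. Asymptotic properties in dynamic programming. *International Journal of Game Theory*, 22, 1993.
- J. Piribauer and C. Baier. On Skolem-hardness and saturation points in Markov decision processes. In *ICALP*, 2020.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- M. Quincampoix and J. Renault. On the existence of a limit value in some nonexpansive optimal control problems. *SIAM Journal on Control and Optimization*, 49, 2011.
- J. Renault. Uniform value in dynamic programming. *Journal of the European Mathematical Society*, 13, 2011.
- J. Renault. General limit value in dynamic programming. *Journal of Dynamics and Games*, 1, 2014.
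- D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30, 2002.
- S. J. Russell and S. Zilberstein. Composing real-time systems. In *IJCAI*, 1991.

## A Proof of Lemma 4.1

**Bridge lengths.** Partition the stochastic matrices on $\mathcal Y$ into finitely many *cells* of diameter at most $\eta$. The *outcome* of $\ell\ge0$ steps is the pair consisting of the resulting forward state and the cell of $B_\ell\cdots B_1$. An empty product is the identity. There are finitely many outcomes, so the distributions on outcomes can be partitioned into finitely many *boxes* of TV diameter at most $\eta$.

The *signature* of $\ell$ consists of two items:

- its residue modulo $d$;
- the set of pairs $(s,\text{box})$ such that some policy, run for exactly $\ell$ steps from $s$, has its outcome distribution in that box.

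There are finitely many signatures. Let $\ell'$ be the least nonnegative integer with the same signature as $\ell$. Then $L=\max_\ell\ell'$ is finite.

Let $\ell_j$ be the length of the gap immediately before $F_j$, and put $\Delta_j=\sum_{i\le j}(\ell_i-\ell'_i)$. These numbers are multiples of $d$, and (a) holds.

**The policy.** The policy $\sigma$ maintains a virtual history of $\pi$ that ends in the current real state. Inside each $F'_j$, it draws actions from $\pi$ given the virtual history, and appends the real transitions to that history.

At the start of gap $j$, let $h$ be the virtual history. Let $\mu$ be the distribution of the outcome of the next $\ell_j$ steps of $\pi$ after $h$. By equality of signatures, some policy run for $\ell'_j$ steps from the current state has an outcome distribution $\mu'$ in the same box as $\mu$. The policy $\sigma$ runs it and observes the outcome $o$.

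With probability $\min\{1,\mu(o)/\mu'(o)\}$, it *accepts*. It then extends $h$ by $\ell_j$ virtual steps, drawn from the law of $\pi$ conditional on $h$ and on outcome $o$. The real and virtual states again agree. Otherwise it *fails* and plays arbitrarily from then on. It also plays arbitrarily after $F'_K$.

**The error.** For the analysis, continue the virtual play after a failure. Draw its outcome from the normalization of $(\mu-\mu')^+$, fill in the gap conditionally on that outcome, and continue under $\pi$. Since $\min(\mu,\mu')+(\mu-\mu')^+=\mu$, the virtual play has exactly the law of $\pi$.

Each gap fails with probability at most $\eta$. If none fails, the real and virtual plays agree on all windows, and their matrix products over each gap differ by at most $\eta$. Stochastic matrices have norm one, so replacing the gap products one at a time changes each coordinate of $\mathbf g$ by at most $K\eta$ in total. Failures add at most $K\eta$ to the difference of expectations. This proves (b). $\blacksquare$

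## B Proof of Theorem 4.3

The model, the profile and the grid are fixed. All asymptotic terms refer to $\tau\to\infty$, and $L=L(\eta(\tau))\le\tau^{1/4}$.

### B.1 One Epoch

Let $\sigma_\tau$ be the policy obtained from Steps 1 and 2, including their random draws. Put $b_0=0$ and
$$
b_j=w_1+\dots+w_j=(u_j-1)\tau+O(1).
$$
A *comb* is a set of $D$ consecutive terms of an arithmetic progression with difference $d$.

**Lemma B.1.** Uniformly over deterministic combs $Q\subseteq(b_{j-1}+KL,\,b_j]$ of residue $c$,
$$
\frac1D\sum_{x\in Q}x\,\mathbf J_x(\sigma_\tau)\ge\sum_{i<j}w_i\boldsymbol\phi^c_{ij}-o(\tau)\mathbf 1 .
$$

*Proof.* Condition on the draws, and write $F_j=(f_j,f_j+w_j]$. By Lemma 4.1(a),
$$
F'_j=(b_{j-1}+e_j,\,b_j+e_j]\quad\text{with}\quad 0\le e_j\le KL .
$$
Thus $Q\subseteq F_j'$ and $\Delta_j=f_j-b_{j-1}-e_j$. Nonnegativity and Lemma 4.1(b) give
$$
x\,\mathbf J_x(\sigma)\ge\sum_{i<j}\sum_{t\in F_i}\boldsymbol\rho^\pi(t,x+\Delta_j)-o(\tau)\mathbf 1,\qquad x\in Q. \tag{4}
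$$

Put $\Delta^*_j=d\lfloor(f_j-b_{j-1})/d\rfloor$. Since $\Delta_j$ is a multiple of $d$, we have $0\le\Delta_j^*-\Delta_j\le KL$. Both $Q+\Delta_j$ and $Q+\Delta^*_j$ lie in $F_j$, and they share all but at most $KL$ of their $D$ points. After averaging (4) over $Q$, we may therefore replace $\Delta_j$ by $\Delta^*_j$ at a cost of $O(\tau L/D)=o(\tau)$.

Now condition only on $(\pi,I_1,\dots,I_K)$, and fix $x\in Q$ and $i<j$. The time $x+\Delta_j^*$ depends only on $f_j$. It is therefore independent of a uniformly chosen point $t$ of $F_i$.

The point $t$ takes each value in $I_i$ with probability at most $1/(|I_i|-w_i+1)$. The time $x+\Delta_j^*$ lies in $\{T\in I_j:T\equiv c\}$ and takes each value with probability at most $d/(|I_j|-w_j+1)$. Since $|I_i|,|I_j|\ge\tau^2$, both distributions are within $O(1/\tau)$ in TV of the uniform distributions on these sets. Consequently,
$$
\mathbb E\Big[\sum_{t\in F_i}\boldsymbol\rho^\pi(t,x+\Delta^*_j)\ \Big|\ \pi,I_1,\dots,I_K\Big]=w_i\,\bar{\boldsymbol\rho}^\pi_c(I_i,I_j)+O(1).
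$$
Taking the remaining expectation and using Definition 4.2 proves the lemma. $\blacksquare$

### B.2 The Restart Time

**Lemma B.2.** Given $\xi$ and the history before the epoch, the law of $\Theta$ is within $o(1)$ in TV of the law of $t_0+G$, uniformly in that conditioning.

Here the random actions are notionally continued beyond the epoch if necessary, so that $\Theta$ is always defined.

*Proof.* The period of the forward graph divides $d$. Under any policy, the state at times $t\equiv1$ therefore lies in the cyclic class of $\bar s$. Under uniformly random actions, the $d$-step chain on this class is irreducible and aperiodic. Let $\varpi$ be its invariant distribution.

At least $D-1$ random actions precede time $t_0+G$. Hence, given $G$, the state at that time has a law within $o(1)$ of $\varpi$. So $\Theta$ is within $o(1)$ in TV of $t_0+G+dH$, where $H$ is independent of $G$ and is the hitting time of $\bar s$ for the $d$-step chain started from $\varpi$. Finally, the TV distance between $G+dH$ and $G$ is at most $\mathbb E\min(1,H/D)=o(1)$. $\blacksquare$

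### B.3 Averaging over the Phase

Fix a large $T\equiv c$. Let $q$ satisfy $R^{q+\xi}<T\le R^{q+1+\xi}$, so that $T$ belongs to epoch $q$. The variable $z=T/R^{q+\xi}$ has density $1/(z\log R)$ between $1$ and $R$. Moreover, $\tau=\tau_q=T/z+O(1)$.

Fix $\delta>0$, and condition on a value of $\xi$ with $u_{j-1}+\delta\le z\le u_j-\delta$. The possible values of $T+1-t_0-G$ form a comb $Q$ of residue $c$. Its elements equal $(z-1)\tau+O(\sqrt\tau)$. Thus $Q\subseteq(b_{j-1}+KL,\,b_j]$ for all large $T$, uniformly in these values of $\xi$.

On the event $\Theta=T+1-x$ with $x\in Q$, the last $x$ steps up to $T$ are distributed as a fresh play of $\sigma_\tau$. Discard the nonnegative rewards earned before $\Theta$. Lemmas B.2 and B.1 give
$$
\begin{aligned}
\mathbb E\Big[\frac1T\sum_{t\le T}\mathbf g(t,T)\ \Big|\ \xi\Big]
&\ge\frac1{TD}\sum_{x\in Q}x\,\mathbf J_x(\sigma_\tau)-o(1)\mathbf 1\\
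&\ge\frac1z\sum_{i<j}(u_i-u_{i-1})\boldsymbol\phi^c_{ij}-o(1)\mathbf 1 .
\end{aligned}
$$
Integrate against $dz/(z\log R)$ and sum over $j$. Let $T\to\infty$ and then $\delta\to0$. The resulting lower bound is (2). $\blacksquare$

## C Proof of Theorem 3.3

Suppose that $\mathbf J_T(\pi)\ge\mathbf v-\varepsilon\mathbf 1$ for all large $T$. The weights in $\boldsymbol\Lambda_N^c$ sum to $1+o(1)$, and any fixed finite set of horizons has weight $o(1)$. Hence $\boldsymbol\Lambda_N^c(\pi)\ge\mathbf v-2\varepsilon\mathbf 1$ for *all* large $N$. This proves (i) $\Rightarrow$ (ii), and shows in the scalar case that $\liminf_N\max_\pi\min_c\Lambda^c_N\ge W$. It remains to prove (ii) $\Rightarrow$ (i), which also gives the matching bound on the upper limit.

Fix $\varepsilon>0$. Choose a multiple $R\ge2$ of $d$ with $1/\log R\le\varepsilon$. Then choose $K\ge2$ so that $\theta=R^{1/K}$ satisfies $2(\theta-1)\le\varepsilon$. We use the grid $u_j=\theta^j$. Let $N\to\infty$ along the sequence given by (ii).

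### C.1 Selecting a Random Scale

Put $q_1=\lfloor\log_RN\rfloor$. Draw an integer $q$ uniformly from $[\sqrt{q_1},q_1)$, and set
$$
n=R^q,\qquad I_j=(u_{j-1}n,\,u_jn].
$$
Then $d$ divides $n$, and $n\to\infty$ uniformly. The possible intervals $(n,Rn]$ are disjoint. They cover $[1,N]$ except for a set of harmonic mass $O(\sqrt{\log N})$. Therefore
$$
\boldsymbol\Lambda^c_N(\pi_N)=\mathbb E_n\Bigg[\frac d{\log R}\sum_{\substack{n<T\le Rn\\T\equiv c}}\frac1{T^2}\sum_{t\le T}\boldsymbol\rho^{\pi_N}(t,T)\Bigg]+o(1).
$$
Let $\psi_N$ be the array with entries $\mathbb E_n\,\bar{\boldsymbol\rho}^{\pi_N}_c(I_i,I_j)$. We split the pairs $(t,T)$ into three groups. The following bounds hold in each coordinate, up to $o(1)$.

- Pairs with $t\le n$ contribute at most $1/\log R$, because $\sum_{T>n,\,T\equiv c}T^{-2}=(1+o(1))/(dn)$.
- Pairs in the same window contribute at most $\theta-1$, because each $T$ has at most $(1-1/\theta)T+1$ such times $t$.
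- Pairs in different windows contribute at most $\theta\,\boldsymbol\Phi^c(\psi_N)$. Indeed, $T^{-2}\le\theta/(u_{j-1}u_jn^2)$ on $I_j$, and windows $i<j$ contain $(1+o(1))(u_i-u_{i-1})(u_j-u_{j-1})n^2/d$ relevant pairs.

The weights in (2) sum to at most $\sum_j(1-u_{j-1}/u_j)/\log R\le1$. Thus $\theta\,\boldsymbol\Phi^c(\psi_N)\le\boldsymbol\Phi^c(\psi_N)+(\theta-1)\mathbf 1$. Combining these bounds with (ii) gives
$$
\boldsymbol\Phi^c(\psi_N)\ge\mathbf v-(3\varepsilon+o(1))\mathbf 1\qquad\text{for all }c. \tag{5}
$$

### C.2 Restricting to End Components

Call a state-action pair *internal* if it belongs to a maximal end component. We claim that the expected total number of non-internal steps is bounded by a constant $C$, uniformly over policies.

Under a stationary deterministic policy, each recurrent class with its actions is an end component. Non-internal steps then occur only at transient states, so their expected number is finite. Let $C$ be the maximum over these finitely many policies. By (F1), $C$ bounds the discounted count under every policy, for every discount factor. Monotone convergence proves the claim.

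The number of possible intervals $(n,Rn]$ tends to infinity, and they are disjoint. So the probability of a non-internal step in the selected interval is $o(1)$. In particular, $s_{n+1}$ belongs to a maximal end component with probability $1-o(1)$.

Given $n$, modify $\pi_N$ on that event as follows. From the first time after $n$ at which it would choose a non-internal action, it plays internal actions forever. The modified play stays in the component of $s_{n+1}$. The modification changes $\psi_N$ by $o(1)$, so (5) still holds.

Let $\lambda_N(s)=\mathbb P(s_{n+1}=s)$. When this is positive, let $\phi_N(s)$ be the array of window averages of $\mathbf g$ under the modified policy, in expectation conditional on $s_{n+1}=s$. Pass to a subsequence on which $\lambda_N\to\lambda$, and on which $\phi_N(s)\to\phi(s)$ whenever $\lambda(s)>0$. Every such $s$ lies in a maximal end component. By (5),
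$$
\sum_{s:\lambda(s)>0}\lambda(s)\,\boldsymbol\Phi^c(\phi(s))\ge\mathbf v-3\varepsilon\mathbf 1\qquad\text{for all }c. \tag{6}
$$

### C.3 Assembling the Policy

For $\lambda(s)>0$, let $\mathcal M_s$ be the FB-MDP restricted to the maximal end component of $s$ and started at $s$. Its forward dynamics is communicating, and its period divides $d$.

The array $\phi(s)$ is a profile of $\mathcal M_s$. To see this, condition further on $n$ and on the history up to $s_{n+1}=s$. This gives a finite mixture of continuation policies in $\mathcal M_s$, with windows $I_j-n$ whose lengths tend to infinity. The shift preserves residues because $d$ divides $n$. It preserves rewards because $\mathbf g(t,T)$ depends only on steps $t,\dots,T$.

Theorem 4.3 therefore gives a policy $\pi^\star_s$ of $\mathcal M_s$ whose lower limit on residue $c$ is at least $\boldsymbol\Phi^c(\phi(s))$.

Fix one $N$ in the subsequence with $\|\lambda_N-\lambda\|_1\le\varepsilon$. Define $\pi$ as follows. Draw $n$ and follow $\pi_N$ for $n$ steps. Then switch to $\pi^\star_{s_{n+1}}$ if $\lambda(s_{n+1})>0$, and play arbitrarily otherwise. The random integer $n$ is now bounded and divisible by $d$. Discarding the first $n$ rewards and using (6), we obtain
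$$
\liminf_{T\to\infty,\ T\equiv c}\mathbf J_T(\pi)\ge\sum_{s:\lambda(s)>0}\lambda_N(s)\,\boldsymbol\Phi^c(\phi(s))\ge\mathbf v-4\varepsilon\mathbf 1
$$
for every $c$. Since $\varepsilon$ was arbitrary, $\mathbf v\in\mathcal W$. $\blacksquare$
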